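# Average Reward Q-learning for Zero-Sum Games under Arbitrary Play

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model-free, off-policy learning in finite zero-sum stochastic games with average reward, making no assumption on how often any action is played. Both players' actions are observed, rewards have finite variance and means in a known interval, and the learning rates satisfy the Robbins–Monro conditions. For any given initial state, we give a Q-learning algorithm whose estimate converges almost surely in every such game. The limit is the value whenever the state-action-action triplets that are played infinitely often determine the value. We show that no estimator can dispense with this condition. The general algorithm uses very large constants. When the value is independent of the state, a simpler algorithm with no such constants has the same guarantee. It also learns asymptotically optimal stationary strategies if the value is determined at every state.

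## 1 Introduction

Discounted Q-learning asks very little of its data. It converges if every state-action pair is tried infinitely often, in any order and with any frequencies [WD92, Tsi94]. The same holds for discounted zero-sum games [LS99] and for a broad class of shortest path games [Yu14].

The theory for average reward asks for more. The analysis of relative Q-learning for Markov Decision Processes (MDPs) in [ABB01] uses two conditions from [Bor98]: every component is updated a positive fraction of the time, and the updates are evenly spread. Later work has weakened the assumptions on the model, reaching weakly communicating MDPs [WYS24] and multichain MDPs with a known transition graph [YH26], but retains both conditions. Their role is explained in [YWS24]. Finite-time analyses such as [JGZB24, CN25, CCSW26] use synchronous samples or a fixed behavior policy. On-policy methods for games [WHL17, CGG23] allow an arbitrary opponent, but they guarantee the reward earned and need not identify the value.

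Mannor [Man04] brought average reward Q-learning to stochastic games (SGs) with a recurrent state. He pointed out that frequency conditions are especially troublesome in a game, because the opponent controls them. His remedy discards triplets whose frequency is below a threshold. It requires each triplet to settle on one side of that threshold, and he left general uneven exploration open. We ask which plays allow the value to be learned at all, and whether Q-learning can succeed on all of them.

If every triplet is known to recur, one can wait for the slowest and imitate a synchronous method. The difficulty is that a rare triplet cannot be told from an abandoned one in finite time. A learner that waits may wait forever for an irrelevant triplet, and a learner that moves on may keep outrunning an essential one. Storing the empirical transition law avoids the dilemma, but gives up the model-free character of Q-learning.

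We resolve the question with a constant number of entries per triplet, for rewards with finite variance and means in a known interval. Call a triplet *live* if it is played infinitely often. The live triplets confine the value to an interval, obtained by making all the other triplets as bad or as good as possible.

- In every finite SG, for a given initial state, our estimate converges to a point of this interval (Theorem 2). It therefore finds the value whenever the interval is a single point. Otherwise no estimator is reliable (Theorem 4).
- If the value is independent of the state, a much simpler algorithm has the same guarantee. When the interval is a single point at every state, it also learns asymptotically optimal stationary strategies (Theorem 1). This class includes the games of [Man04] and all weakly communicating MDPs.
- If all triplets are live, a variant learns the value at all states at once. In ergodic games it also solves the optimality equation (Theorem 3).

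We do not use the ODE method. Each player has a value vector that can only increase, and the growth of these two vectors serves as the clock. Unbounded growth forces the estimate to be correct. Bounded growth places the estimate within the interval that the live triplets leave open.

Several ingredients have precedents. Monotone value updates appear in algorithms for mean-payoff games [BCD11] and discounted MDPs [SWWY18]. The discount factor is increased on a preset schedule in [JGZB24], and is chosen from the data in the model-based method of [ZC25]. Our exploration condition is an asymptotic relative of the unilateral coverage of [CD22] for offline finite-horizon games. We also use continuity results from [Sol03] and [OB21].

Section 2 gives the model. Sections 3 and 4 present the two algorithms. Section 5 shows that the exploration condition is necessary and revisits relative Q-learning. Section 6 concludes, and the appendix contains the convergence proofs.

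## 2 Model and Preliminaries

### 2.1 Model

An SG $G$ has states $\mathcal S=\{1,\dots,S\}$. In each state the maximizer P1 has $A$ actions and the minimizer P2 has $B$ actions. A triplet $i=(s,a,b)$ produces a reward with mean $r(i)$ and finite variance, and a next state with law $P(\cdot|i)$. We assume that bounds on the means are known, and rescale so that $0<r(i)<1$.

We write $PV(i)=\sum_{s'}P(s'|i)V(s')$. For an array $Q$ indexed by triplets, $\operatorname{val}Q(s)$ is the value of the matrix game $Q(s,\cdot,\cdot)$. All norms are maximum norms, and a scalar added to a vector is added to every entry.

It is convenient to treat both players as maximizers. P1 receives $r^1=r$ and uses $\operatorname{val}^1=\operatorname{val}$. P2 receives $r^2=1-r$ and uses $\operatorname{val}^2Q=-\operatorname{val}(-Q)$.

### 2.2 Plays and Live Triplets

At step $n=0,1,\dots$ a triplet $i_n=(s_n,a_n,b_n)$ and a learning rate $\gamma_n\in[0,1]$ are selected by an arbitrary, possibly randomized, rule based on the past. The learner observes $i_n$ and a fresh sample $(r_n,s_n')$ of its reward and next state. Ordinary play is the case $s_{n+1}=s_n'$. Restarts and simulators are allowed too.

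Let $Y$ be the random set of live triplets. The other triplets are *dead*. The following assumption is in force for all our algorithms.

**Assumption 1 (Learning Rate).** *Almost surely, $\sum_{n:i_n=i}\gamma_n^2<\infty$ for every $i$, and $\sum_{n:i_n=i}\gamma_n=\infty$ for every $i\in Y$.*

This does not restrict the play. For instance, the learner can use the rate $1/k$ at the $k$-th occurrence of each triplet.

Let $v(s)$ be the average reward value of $G$ from $s$, which exists by [MN81]. Define $G_Y^-$ by letting every triplet outside $Y$ pay $0$ and lead to a new absorbing state that pays $0$. Define $G_Y^+$ in the same way with $1$ in place of $0$. Their values satisfy
$$v_Y^-(s)\le v(s)\le v_Y^+(s).$$

**Definition 1.** *The set $Y$ determines the value at $s$ if $v_Y^-(s)=v_Y^+(s)$.*

The set of all triplets determines the value everywhere. If both players have optimal stationary strategies, so does any set that contains the rows and the columns used by those strategies. In a matrix game with a saddle point, $A+B-1$ of the $AB$ entries suffice.

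### 2.3 Background

Let $TV=\operatorname{val}[r+PV]$. For a *horizon* $t\ge1$, the total value under discount factor $1-1/t$ is the unique solution [Sha53] of
$$W_t=T\big((1-1/t)W_t\big). \tag{2.1}$$
The normalized value $v_t=W_t/t$ tends to $v$ as $t\to\infty$ [BK76, MN81]. When $v$ is independent of the state, the optimality equation is
$$H+v=TH. \tag{2.2}$$
It need not have a solution. However, (2.1) gives $\|TW_t-W_t-v\|\le\|v_t-v\|$, so it has approximate solutions of any accuracy.

We need two estimates, both proved in Appendix A.1. Say that $(r',P')$ is *$\eta$-close* to $(r,P)$ if $|r'-r|\le\eta$ and $e^{-\eta}P\le P'\le e^\eta P$ entrywise. The first estimate is essentially due to Solan [Sol03].

**Lemma 1.** *Let a game have $S$ states and mean rewards in $[0,1]$, and let a second game be $\eta$-close to it. Then $\|v_t'-v_t\|$, for every $t$, and $\|v'-v\|$ are at most $\omega(\eta)=\eta+e^{2S\eta}-1$.*

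The second follows from a bound of Oliu-Barton [OB21] for rational data. Put
$$D=(S+1)\min(A,B)^{S+1},\qquad \theta(\kappa,t)=400D^2\kappa\,t^{-1/(5D)}.$$

**Lemma 2.** *Let a game have $S+1$ states, $A$ and $B$ actions, and mean rewards in $[0,1]$. If all its nonzero transition probabilities are at least $1/\kappa$, then $\|v_t-v\|\le\theta(\kappa,t)$ for all $t\ge1$.*

## 3 Ratchet Q-learning

In this section the value is independent of the state. Each player $p\in\{1,2\}$ has a table $Q^p$, initially $0$, and a vector $V^p$, initially $1$. The unit reward of each stage is divided between the players in the shares
$$\lambda_n^p=\frac{\|V_n^p\|}{\|V_n^1\|+\|V_n^2\|}.$$
The estimate of the value is $\lambda_n=\lambda_n^1$. Let $\sigma(z)=(z+\sqrt{z^2+4})/2$, the inverse of $u\mapsto u-1/u$ on $(0,\infty)$. The algorithm is
$$\begin{aligned}
Q_{n+1}^p(i_n)&=(1-\gamma_n)Q_n^p(i_n)+\gamma_n\big(r_n^p+V_n^p(s_n')\big),\\
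V_{n+1}^p(s_n)&=\max\Big\{V_n^p(s_n),\ \sigma\big(\operatorname{val}^pQ_{n+1}^p(s_n)-\lambda_n^p\big)\Big\}.
\end{aligned}\tag{3.3}$$
All other entries are unchanged. Whenever $V^p(s_n)$ strictly increases, we record an optimal mixed action of player $p$ in the matrix $Q_{n+1}^p(s_n,\cdot,\cdot)$. The latest records, initialized arbitrarily, form stationary strategies $x_n$ for P1 and $y_n$ for P2.

A player who can secure more than the current share accumulates a surplus in $V^p$, and this raises that share. The term $1/u$ keeps the vectors growing when the shares are right. Since the vectors only increase, an old entry of $Q^p$ becomes ever less attractive to player $p$. Thus the algorithm never has to decide whether a triplet is dead.

Call $x_n$ *asymptotically optimal* if the average reward that it guarantees in $G$, from every state and against every strategy of P2, tends to $v$. The definition for $y_n$ is symmetric. The proof of the next theorem is in Appendix A.2.

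**Theorem 1.** *Suppose that $v$ is independent of the state and that Assumption 1 holds. Then, almost surely, algorithm (3.3) has the following properties.*

1. *$\lambda_n$ converges, and its limit lies in $[v_Y^-(s),v_Y^+(s)]$ for every $s$. In particular, $\lambda_n\to v$ if $Y$ determines the value at some state.*
2. *If $Y$ determines the value at every state, then $x_n$ and $y_n$ are asymptotically optimal.*

The estimate $\lambda_n$ can replace the slow iteration in the shortest path algorithm of [Man04]. This removes both frequency assumptions from that algorithm.

**Corollary 1.** *Suppose that a state $s^*$ is reached almost surely from every state under every pair of stationary strategies. Suppose also that Assumption 1 holds and that almost surely all triplets are live. Let $H^*$ solve (2.2) with $H^*(s^*)=0$. Then the iteration*
$$R_{n+1}(i_n)=(1-\gamma_n)R_n(i_n)+\gamma_n\big(r_n-\lambda_n+1_{\{s_n'\ne s^*\}}\operatorname{val}R_n(s_n')\big)$$
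*converges almost surely to the optimal Q-vector $r-v+PH^*$.*

*Proof.* With $v$ in place of $\lambda_n$, the mean target is a weighted maximum norm contraction [Man04, Lemma 4] with the stated fixed point. Asynchronous stochastic approximation for such a map converges under Robbins–Monro rates, noise variance at most quadratic in the iterate, and a perturbation that tends to zero [BT96, Proposition 4.5]. By Theorem 1, the perturbation $v-\lambda_n$ tends to zero. □

## 4 Self-Discounted Q-learning

We now allow any finite SG. One share per player no longer suffices, so we let the two vectors control a common horizon $t_n$. Start from $Q_0^p=0$, $V_0^p=0$ and $t_0=1$. With $\beta_n=1-1/t_n$, iterate
$$\begin{aligned}
Q_{n+1}^p(i_n)&=(1-\gamma_n)Q_n^p(i_n)+\gamma_n\big(r_n^p+\beta_nV_n^p(s_n')\big),\\
V_{n+1}^p(s_n)&=\max\big\{V_n^p(s_n),\ \operatorname{val}^p[Q_{n+1}^p]^+(s_n)\big\},
\end{aligned}\tag{4.4}$$
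where $[\cdot]^+$ is the entrywise positive part. At horizon $t$ the total values of the two players add up to $t$. We extend the horizon when $V^1+V^2$ accounts for nearly all of this amount.

The tolerance needs care. Dead triplets may affect every discounted value without affecting $v$, so too small a tolerance can stop the horizon prematurely. Lemma 2 supplies a safe tolerance, given a bound on the smallest positive transition probability.

Three counters per triplet provide such a bound. Split the samples of each triplet into consecutive blocks of lengths $1,2,3,\dots$. In its $k$-th block, count the number $c$ of transitions to state $1+(k\bmod S)$. Start with $\kappa_0=1$. Whenever a block ends with $c>0$, replace $\kappa$ by $\max\{\kappa,k/c\}$.

Fix the state $s^\circ$ whose value is wanted. The horizon and the estimate are
$$\begin{aligned}
t_{n+1}&=\max\big\{t_n,\ V_{n+1}^1(s^\circ)+V_{n+1}^2(s^\circ)+2t_n\theta(\kappa_n,t_n)\big\},\\
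\hat v_n&=\frac12+\frac{V_n^1(s^\circ)-V_n^2(s^\circ)}{2t_n}.
\end{aligned}\tag{4.5}$$
Both theorems of this section are proved in Appendix A.3.

**Theorem 2.** *Let $G$ be any finite SG as in Section 2.1, and suppose that Assumption 1 holds. Under (4.4) and (4.5), $\hat v_n$ converges almost surely, and*
$$v_Y^-(s^\circ)\le\lim_n\hat v_n\le v_Y^+(s^\circ).$$
*In particular, $\hat v_n\to v(s^\circ)$ almost surely on the event that $Y$ determines the value at $s^\circ$.*

When all triplets are live, neither $\theta$ nor $\kappa_n$ is needed. In the *capped* version of (4.4), update $V^1$ and then $V^2$, truncating each increase so that $V^1(s_n)+V^2(s_n)\le t_n$. Use the horizon rule
$$t_{n+1}=\max\Big\{t_n,\ \min_s\big(V_{n+1}^1(s)+V_{n+1}^2(s)\big)+1/t_n\Big\}. \tag{4.6}$$
Following [AGH15], call the game *ergodic* if every solution of $u=\operatorname{val}[Pu]$ is constant. Weakly communicating MDPs and the games of Corollary 1 are ergodic.

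**Theorem 3.** *Let $G$ be any finite SG as in Section 2.1, and suppose that Assumption 1 holds. Almost surely on the event that all triplets are live, the capped algorithm has the following properties.*

1. *$V_n^1(s)/t_n\to v(s)$ for every $s$.*
2. *If $G$ is ergodic, then $H_n=V_n^1-V_n^1(1)$ is bounded and all its limit points solve (2.2).*

## 5 The Exploration Requirement

The condition in Theorem 2 cannot be weakened, even with unlimited memory. An *estimator* is any sequence of possibly randomized functions of the observed history. The game $G'$ below has one extra state. We may regard $G$ as having this state too, with no transitions into it.

**Theorem 4.** *Suppose that a set $Y_0$ does not determine the value of $G$ at $s$. There is a game $G'$ that agrees with $G$ on $Y_0$, has $v'(s)\ne v(s)$, and has the following property. For every sampling rule and estimator, if the event*
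$$E=\{Y=Y_0\text{ and the estimates converge to }v(s)\}$$
*has positive probability in $G$, then it has positive probability in $G'$.*

*Proof.* By symmetry assume $v_{Y_0}^-(s)<v(s)$, and choose $\epsilon>0$ with $v_{Y_0}^-(s)+2\epsilon<v(s)$. In $G'$, a triplet outside $Y_0$ behaves as in $G$ with probability $\epsilon$. Otherwise it pays $\epsilon$ and leads to an absorbing state that pays $\epsilon$.

At horizon $t$, the reward plus continuation value of such a triplet is at most $2\epsilon t$, while in $G_{Y_0}^-$ it is $0$. Monotonicity of (2.1) gives $W_t'\le W_t^-+2\epsilon t$, where $W_t^-$ belongs to $G_{Y_0}^-$. Hence $v'(s)<v(s)$.

Let $E_k$ be the part of $E$ on which triplets outside $Y_0$ are sampled at most $k$ times in total. Some $E_k$ has positive probability in $G$. Couple the two games, using independent coins for the modification in $G'$. With probability $\epsilon^k$ the first $k$ coins all select the behavior of $G$, and on $E_k$ the two runs then coincide. Thus $\mathbb P_{G'}(E)\ge\epsilon^k\mathbb P_G(E_k)>0$. □

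A different target, proposed in [Man04], is the *observed game*, from which rarely used triplets are deleted. That paper asks whether a varying threshold can handle frequencies that do not settle. Convergence to this target on all plays is impossible. Let $G_0$ have one state, one action for P1, and two actions for P2 with deterministic rewards $1/3$ and $2/3$.

**Proposition 1.** *Suppose that on every eventually constant play of $G_0$, an estimator converges almost surely to the reward of the final action. Then on some deterministic play it almost surely fails to converge.*

*Proof.* Let P2 alternate between runs of its two actions. By hypothesis, the $k$-th run can be made so long that, with probability at least $1-2^{-k}$, the estimate at its end is within $1/10$ of the current reward. Apply the Borel–Cantelli lemma. □

The same game shows why we did not retain relative Q-learning, whose update is
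$$Q(i_n)\leftarrow Q(i_n)+\gamma_n\big(r_n+\operatorname{val}Q(s_n')-f(Q)-Q(i_n)\big).$$
A related method is known to diverge when the rates depend on global time [AZ26]. In the next example they depend on visit counts, and all the hypotheses of Theorem 1 of [Man04] hold. That theorem therefore needs a further hypothesis, such as evenly spread updates.

**Proposition 2.** *In $G_0$, take $f(Q)=Q(2)$, the initial table $(1/20,1/3)$, and the rate $1/k$ at the $k$-th use of each action. There is a play in which both actions have lower frequency at least $1/401$ and $f(Q_n)$ does not converge.*

*Proof.* Put $\alpha=1/20$, $x=Q(1)$ and $y=Q(2)-1/3$. While $|x-y|\le1/3$, the $k$-th use of action 1 gives $x\leftarrow x-y/k$, and that of action 2 gives $y\leftarrow y+(x-2y)/k$.

Play action 2 and then action 1, each 100 times. This gives $y=\alpha/2$ and $x=\alpha(1-\frac12\sum_{j\le100}1/j)\approx-1.59\alpha$. In particular,
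$$\alpha/4\le|x|\le3\alpha,\qquad |y|\le2\alpha. \tag{5.7}$$

Suppose that (5.7) holds and both counts equal $k\ge100$. Let $\rho=20$ if $|x|\ge\alpha$, and $\rho=400$ otherwise. Play action 2 until its count is $\rho k$, and then do the same with action 1. The new values satisfy
$$|y'-x/2|\le3.5\alpha/\rho^2,\qquad x'=x-Ly',\qquad L=\sum_{j=k+1}^{\rho k}\frac1j\in[\ln\rho-0.01,\ \ln\rho].$$
So $x'$ is within $0.03\alpha$ of $-cx$, where $c\in[0.49,0.5]$ for $\rho=20$ and $c\in[1.99,2]$ for $\rho=400$. Hence (5.7) is preserved and $x$ changes sign. Each variable moves monotonically within its phase, so $|x-y|\le5\alpha<1/3$ throughout.

Repeat this cycle forever. Since $y'$ has the sign of $x$ and $|y'|\ge\alpha/10$, the sequence $f(Q_n)$ oscillates. During the cycles the two counts stay within a factor of 400. □

## 6 Concluding Remarks

In a finite zero-sum SG, the possibility of learning the value depends only on which triplets recur. Whenever they determine the value, a Q-learning algorithm finds it while storing $O(SAB)$ numbers.

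Our results are asymptotic. The tolerance in (4.5) is far too conservative for practical use, and it would be valuable to obtain Theorem 2 with a rule as simple as (3.3). Finite-time bounds that count only the relevant triplets are another natural goal. Finally, when the value depends on the state we learn the value but not a strategy. Good strategies may then require memory [MN81], and we do not know how to recover them from a bounded number of tables.

## A Appendix

We first prove the two estimates of Section 2 and isolate the effect of the noise. The convergence arguments then proceed along a fixed sample path. Every statement about P1 also holds for P2, with $r$, $v$ and $v_Y^-$ replaced by $1-r$, $1-v$ and $1-v_Y^+$.

### A.1 Preliminary Lemmas

**Proof of Lemma 1.** Fix $s$, $t$ and a pair of stationary strategies. Consider the chain that follows this pair with probability $1-1/t$ and jumps to $s$ with probability $1/t$. It has a unique stationary law $\mu$, and the normalized discounted reward from $s$ is the mean stage reward under $\mu$.

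By the Markov chain tree theorem, each entry of $\mu$ is a ratio of two sums of products of $S-1$ transition probabilities. In the second game each of these probabilities changes by a factor in $[e^{-\eta},e^\eta]$. So each entry of $\mu$ changes by a factor in $[e^{-2S\eta},e^{2S\eta}]$, and the reward changes by at most $\omega(\eta)$. Take the max-min over stationary strategies, and then let $t\to\infty$. □

**Proof of Lemma 2.** Put $S'=S+1$, $d=\min(A,B)^{S'}$ and $\operatorname{bit}(k)=\lceil\log_2(k+1)\rceil$. Theorem 3 of [OB21] concerns games whose rewards and transition probabilities lie in $\{0,1/N,\dots,1\}$. It states that $\|v_t-v\|\le2^{-j}$ whenever
$$\log_2t\ge4D\big(\operatorname{bit}(S')+\operatorname{bit}(d)+\operatorname{bit}(N)\big)+jD.$$
Since $2^{\operatorname{bit}(k)}\le2k$, for $N=2^j$ it suffices that $t\ge(8DN)^{5D}$.

We may assume $\theta(\kappa,t)<1$. Let $\tau=t^{1/(5D)}$, and let $N$ be the largest power of two not exceeding $\tau/(8D)$. Then $N>\tau/(16D)>25D\kappa$.

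Round the rewards and transition vectors to multiples of $1/N$, changing each entry by at most $1/N$ and preserving zeros and total probability. The rounded game is $\eta$-close to the original with $\eta=2\kappa/N$. As $2S'\eta\le1$, the bound in Lemma 1 for $S'$ states is at most $5S'\eta$. Therefore
$$\|v_t-v\|\le\frac1N+10S'\eta\le\frac{21D\kappa}{N}\le\frac{336D^2\kappa}{\tau}\le\theta(\kappa,t).\qquad\square$$

For the analysis only, define an averaged model by $\hat r_0=0$, $\hat P_0=P$ and
$$\hat r_{n+1}(i_n)=(1-\gamma_n)\hat r_n(i_n)+\gamma_nr_n,\qquad \hat P_{n+1}(\cdot|i_n)=(1-\gamma_n)\hat P_n(\cdot|i_n)+\gamma_n\delta_{s_n'}.$$
Both algorithms update $Q=Q^1$ toward $r_n+Z_n(s_n')$, where $Z_n$ is nonnegative and nondecreasing in $n$. In (3.3) $Z_n=V_n^1$, and in (4.4) $Z_n=\beta_nV_n^1$. Let $Z_\infty$ be the limit, which may have infinite entries. We use the convention $0\cdot\infty=0$.

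**Lemma 3.** *The following hold almost surely.*

1. *For every $\eta>0$, eventually $(\hat r_n,\hat P_n)$ is $\eta$-close to $(r,P)$ on $Y$.*
2. *$Q_{n+1}\le\hat r_{n+1}+\hat P_{n+1}Z_n$ for all $n$.*
3. *If $i$ is live, then $Q_n(i)\to r(i)+PZ_\infty(i)$. If $i$ is dead, then $Q_n(i)$ is eventually constant.*

*Proof.* Fix $i$ and put $\alpha_n=\gamma_n1_{\{i_n=i\}}$. The error in any entry of the averaged model at $i$ satisfies $w_{n+1}=(1-\alpha_n)w_n+\alpha_n\xi_n$, where the $\xi_n$ are martingale differences with bounded conditional variance. Since $\sum\alpha_n^2<\infty$, the series $\sum\alpha_n\xi_n$ converges almost surely. Its tails $u_n=\sum_{k\ge n}\alpha_k\xi_k$ tend to zero, and
$$w_{n+1}+u_{n+1}=(1-\alpha_n)(w_n+u_n)+\alpha_nu_n.$$
For live $i$ we have $\sum\alpha_n=\infty$, so $w_n\to0$. Also $\hat P_n$ vanishes wherever $P$ does. This proves part 1.

For part 2, note that $Q_0\le\hat r_0+\hat P_0Z_0$. If $Q_n\le\hat r_n+\hat P_nZ_n$, one update gives
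$$Q_{n+1}\le\hat r_{n+1}+\hat P_{n+1}Z_n\le\hat r_{n+1}+\hat P_{n+1}Z_{n+1}.$$

For live $i$, parts 1 and 2 give $\limsup Q_n(i)\le r(i)+PZ_\infty(i)$. Fix $k$. For $n\ge k$, the difference $e_n=Q_n(i)-\hat r_n(i)-\hat P_nZ_k(i)$ satisfies $e_{n+1}\ge(1-\alpha_n)e_n$. Hence $\liminf Q_n(i)\ge r(i)+PZ_k(i)$, and we let $k\to\infty$. The claim for dead $i$ is immediate. □

From now on we fix a sample path on which Lemma 3 holds for both players.

### A.2 Proof of Theorem 1

The first lemma treats unbounded growth. Its proof applies the averaged model to a fixed vector, so the possibly large span of $V_n^1$ does not amplify the noise.

**Lemma 4.** *If $\|V_n^1\|\to\infty$, then $\limsup\lambda_n\le v$.*

*Proof.* Fix $\epsilon\in(0,1/3)$. By Section 2.3 there is a vector $h\ge0$ with $Th\le h+v+\epsilon$. Put
$$c_n=\max_s\big(V_n^1(s)-h(s)\big),\qquad d_n=[v+3\epsilon-\lambda_n]^+\le2.$$
Then $\|V_n^1\|-\|h\|\le c_n\le\|V_n^1\|$, so $c_n\to\infty$. For all large $n$ we have $c_n\ge1/\epsilon$ and
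$$Q_{n+1}^1\le r+Ph+c_n+\epsilon.$$
On live triplets this follows from $V_n^1\le h+c_n$ and Lemma 3. On dead triplets it holds because the left side is eventually constant.

Let $u=h(s_n)+c_n+d_n$. Taking values gives
$$\operatorname{val}Q_{n+1}^1(s_n)-\lambda_n\le h(s_n)+c_n+v+2\epsilon-\lambda_n\le u-\epsilon\le u-1/u.$$
By (3.3), $V_{n+1}^1(s_n)\le u$. Thus, for all large $n$,
$$c_{n+1}\le c_n+d_n. \tag{A.8}$$

Since $c_n\to\infty$, we have $d_k>0$ infinitely often. For large $n$, let $k<n$ be the last such time. By (A.8), $c_n\le c_k+2$, so $\|V_n^1\|\le\|V_k^1\|+\|h\|+2$. Since $\|V_n^2\|\ge\|V_k^2\|$,
$$\lambda_n\le\lambda_k+\frac{\|h\|+2}{\|V_k^1\|}<v+3\epsilon+\frac{\|h\|+2}{\|V_k^1\|}.$$
As $n\to\infty$ we have $k\to\infty$. Finally let $\epsilon\to0$. □

The second lemma turns bounded growth into a strategy for the opponent.

**Lemma 5.** *Suppose that $\lambda_n\to\lambda>0$. If $V_n^1(s)$ is bounded, then $v_Y^-(s)<\lambda$.*

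*Proof.* Let $C$ be the set of states where $V=\lim V_n^1$ is finite, and let $\epsilon=\min_{s\in C}1/V(s)$. By Lemma 3, $Q=\lim Q_n^1$ exists with entries in $(-\infty,\infty]$.

Suppose that $s\in C$ is visited infinitely often. At each visit, (3.3) gives
$$\operatorname{val}Q_{n+1}^1(s)\le V(s)+\lambda_n-\epsilon.$$
Let $y(\cdot|s)$ be a limit point of optimal mixed actions of the minimizer in these matrices. Their entries are bounded below, so
$$\sum_by(b|s)Q(s,a,b)\le V(s)+\lambda-\epsilon\qquad\text{for all }a. \tag{A.9}$$
In particular, $Q=r+PV$ is finite on each live triplet in a column used by $y$. Such a triplet cannot lead outside $C$. At the remaining states of $C$ all triplets are dead, and we choose $y$ arbitrarily.

Let P2 use $y$ in $G_Y^-$, whose absorbing state we denote by $\bot$. Play that starts in $C$ stays in $C\cup\{\bot\}$. Choose a finite $V(\bot)\le0$ below all dead entries of $Q$, and put $g=\max\{\lambda-\epsilon,0\}$. At every $s\in C\cup\{\bot\}$ and for every action of P1,
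$$\mathbb E\big[\text{reward}+V(\text{next state})\big]\le V(s)+g.$$
This follows from (A.9) at states visited infinitely often. At the others, and at $\bot$, the left side equals $V(\bot)$. Summing over time gives $v_Y^-\le g<\lambda$ on $C$. □

**Proof of Theorem 1.** Recall that $0<v<1$. If only $V_n^1$ were unbounded, then $\lambda_n\to1$, contradicting Lemma 4. Symmetrically, $V_n^2$ cannot be the only unbounded sequence.

If both are unbounded, Lemma 4 for the two players gives $\lambda_n\to v$. If both are bounded, they converge, and $\lambda_n\to\lambda\in(0,1)$. Lemma 5 for the two players then gives $v_Y^-(s)<\lambda<v_Y^+(s)$ for every $s$. This proves part 1.

Now suppose that $Y$ determines the value everywhere. Then $\lambda_n\to v$, and Lemma 5 shows that $V_n^1(s)\to\infty$ for every $s$. Let $k=k(n,s)<n$ be the last step at which $V^1(s)$ increased, so that $k(n,s)\to\infty$. By the definition of $x_n$,
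$$\sum_ax_n(a|s)Q_{k+1}^1(s,a,b)\ge V_n^1(s)+\lambda_k-1/V_n^1(s)\qquad\text{for all }b. \tag{A.10}$$

Define a game $(\tilde r,\tilde P)$, depending on $n$, as follows. A live triplet at $s$ has the averaged data of time $k(n,s)+1$, and a dead triplet has its true data. For large $n$, every triplet $i$ at $s$ satisfies
$$Q_{k+1}^1(i)\le\tilde r(i)+\tilde PV_n^1(i).$$
For live $i$ this follows from Lemma 3 and $V_k^1\le V_n^1$. For dead $i$ it follows from $\min_sV_n^1(s)\to\infty$.

Substitute this in (A.10) and sum over time. In the game $(\tilde r,\tilde P)$, the strategy $x_n$ guarantees an average reward of at least
$$\min_s\big(\lambda_{k(n,s)}-1/V_n^1(s)\big),$$
which tends to $v$. By Lemma 3 this game is $\eta_n$-close to $G$, with $\eta_n\to0$. Closeness is preserved when P1 is committed to $x_n$. Lemma 1, applied to the two resulting MDPs for P2, shows that the guarantee of $x_n$ in $G$ also tends to $v$. The argument for $y_n$ is symmetric. □

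### A.3 Proofs of Theorems 2 and 3

**Lemma 6.** *Almost surely $\kappa_n$ increases to a finite limit $\kappa$, and every nonzero transition probability of a live triplet is at least $1/\kappa$.*

*Proof.* The successive samples of a triplet can be realized as an i.i.d. sequence. Let $q$ be the transition probability monitored in its $k$-th block. By Hoeffding's inequality, $|c/k-q|>k^{-1/4}$ has probability at most $2e^{-2\sqrt k}$. This therefore happens only finitely often.

For a live triplet and a successor with $q>0$, it follows that $k/c\to1/q$ along the blocks that monitor this successor. If $q=0$, then $c=0$. Dead triplets complete only finitely many blocks. □

The next bound holds however fast the horizon grows.

**Lemma 7.** *Consider (4.4), capped or not, with any nondecreasing horizons $t_n\ge1$. For every $\eta>0$ there is a finite $c$, depending on the path, such that for all $n$*
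$$V_n^1\le t_n\big(v_{t_n}+\omega(\eta)\big)+c.$$

*Proof.* Let $\mathcal P(i)$ be the compact set of probability vectors $q$ with $e^{-\eta}P(\cdot|i)\le q\le e^\eta P(\cdot|i)$. Put
$$M_tU(i)=r(i)+\eta+(1-1/t)\max_{q\in\mathcal P(i)}q\cdot U.$$
The map $U\mapsto\operatorname{val}M_tU$ is a monotone contraction. Iterating it from zero shows that its fixed point $U_t$ is nonnegative and nondecreasing in $t$. Fixing maximizers $q$ at $U_t$ shows that $U_t$ is the total discounted value of a game that is $\eta$-close to $G$. By Lemma 1, $U_t\le t(v_t+\omega(\eta))$.

Choose $n_0$ after which no dead triplet is played and the averaged model is $\eta$-close on $Y$. Let $c$ exceed $\|V_{n_0}^1\|$ and $\|Q_{n_0}^1\|$. We show by induction that $V_n^1\le U_{t_n}+c$. This is clear for $n\le n_0$.

Suppose that it holds at some $n\ge n_0$. Then
$$[Q_{n+1}^1]^+\le M_{t_n}U_{t_n}+c.$$
Indeed, the right side is nonnegative, Lemma 3 handles the live triplets, and the choice of $c$ handles the dead ones. Taking values gives $V_{n+1}^1\le U_{t_n}+c\le U_{t_{n+1}}+c$. □

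If $t_n\to\infty$, Lemma 7 gives $\limsup V_n^1/t_n\le v$ and $\limsup V_n^2/t_n\le1-v$. In that case, for each $s$,
$$\liminf_n\frac{V_n^1(s)+V_n^2(s)}{t_n}\ge1\quad\Longrightarrow\quad\frac{V_n^1(s)}{t_n}\to v(s),\quad\frac{V_n^2(s)}{t_n}\to1-v(s). \tag{A.11}$$

**Proof of Theorem 2.** Let $\kappa$ be as in Lemma 6. Suppose first that $t_n\to\infty$, and let $k<n$ be the last step at which the horizon increased. By (4.5),
$$t_n=t_{k+1}\le V_n^1(s^\circ)+V_n^2(s^\circ)+2t_n\theta(\kappa,t_k).$$
Since $\theta(\kappa,t_k)\to0$, (A.11) applies at $s^\circ$. Thus $\hat v_n\to v(s^\circ)$, which lies in the required interval.

Suppose now that $t_n\uparrow t<\infty$, and put $\beta=1-1/t$. By Lemma 7, the vectors $V_n^p$ increase to finite limits $V^p$. Define
$$T^-U=\operatorname{val}\big[1_Y\cdot(r+\beta PU)\big].$$
This is a monotone contraction, and its fixed point is the total discounted value $W_t^-$ of $G_Y^-$ on $\mathcal S$.

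At a state visited infinitely often, (4.4) and Lemma 3 give $V^1(s)\ge T^-V^1(s)$, because the dead entries of $[Q^1]^+$ are nonnegative. At any other state $T^-V^1(s)=0\le V^1(s)$. Hence $V^1\ge W_t^-$.

By Lemma 6, Lemma 2 applies to $G_Y^-$ and $G_Y^+$. With $\theta=\theta(\kappa,t)$ and $z_p=V^p(s^\circ)/t$, we obtain
$$z_1\ge v_Y^-(s^\circ)-\theta,\qquad z_2\ge1-v_Y^+(s^\circ)-\theta.$$
Passing to the limit in (4.5) gives $z_1+z_2\le1-2\theta$. Therefore
$$v_Y^-(s^\circ)\le z_1+\theta\le\frac{1+z_1-z_2}{2}\le1-z_2-\theta\le v_Y^+(s^\circ).$$
The middle term is $\lim\hat v_n$. □

**Proof of Theorem 3.** Let $\Delta_n=t_n-V_n^1-V_n^2$. The cap ensures that $\Delta_n\ge0$.

Suppose that $t_n\uparrow t<\infty$, and put $\beta=1-1/t$. Then $V_n^p\to V^p$ and $\Delta_n\to\Delta$, and (4.6) gives $\|\Delta\|\ge1/t$. Choose $s$ with $\Delta(s)=\|\Delta\|$. A truncation at $s$ makes $V^1(s)+V^2(s)$ equal to the current horizon, so only finitely many occur there. Since all triplets are live, Lemma 3 gives
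$$V^1(s)\ge T(\beta V^1)(s),\qquad t-V^2(s)\le T\big(\beta(t-V^2)\big)(s).$$
Subtracting yields $\|\Delta\|\le\beta\|\Delta\|$, a contradiction. Hence $t_n\to\infty$.

If the horizon increases at step $k$, then $\|\Delta_{k+1}\|=1/t_k$. Between increases $\Delta_n$ is nonincreasing. Thus $\Delta_n\to0$, and (A.11) proves part 1.

For part 2, divide (2.1) by $t$ and let $t\to\infty$ to obtain $v=\operatorname{val}[Pv]$. By ergodicity $v$ is constant. As $0<v<1$, (A.11) shows that all entries of $V_n^1$ and $V_n^2$ tend to infinity.

Let $k=k(n,s)<n$ be the last step at which $V^1(s)$ increased, so that $k\to\infty$. For large $k$ we have $\hat r_{k+1}\ge0$, and Lemma 3 gives
$$V_n^1(s)\le\operatorname{val}\big[\hat r_{k+1}+\beta_n\hat P_{k+1}V_n^1\big](s).$$
Subtract $V_n^1(1)$, and use $V_n^1/t_n\to v$ and the convergence of the averaged model. This yields
$$H_n+v\le TH_n+o(1+\|H_n\|).$$
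Since $\Delta_n\to0$, we have $V_n^2-V_n^2(1)=-H_n+o(1)$. The same argument for P2 therefore gives the reverse inequality, and
$$\|TH_n-H_n-v\|=o(1+\|H_n\|). \tag{A.12}$$

If $\|H_n\|\to\infty$ along a subsequence, let $u$ be a limit point of $H_n/\|H_n\|$ along it. Then $u(1)=0$ and $\|u\|=1$, while (A.12) gives $u=\operatorname{val}[Pu]$. This contradicts ergodicity. Hence $H_n$ is bounded, and by (A.12) every limit point solves (2.2). □
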